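# Logarithmic Regret Can Turn Linear: The Price of an Adaptive Adversary in Geometric Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online geometric optimization a gambler picks vectors from a decision set and an adversary picks vectors from a cost set. In the bandit setting the gambler sees only their inner product. Kujala and Elomaa [1] suggested that a regret of $O(\sqrt T)$ against an oblivious adversary might carry over to an adaptive one. We determine the worst-case price of such a transfer. In Hilbert space no transfer is possible: we give a problem whose regret is $O(\ln T)$ against an oblivious adversary and $\Omega(T)$ against an adaptive one. In dimension $d$ this exponential gap lasts for $\Omega(d/\ln d)$ rounds. For finite problems, an oblivious regret of $O(\sqrt T)$ always permits an adaptive regret of $O(\sqrt{dT}\ln T)$, and we prove a lower bound of $\Omega(\sqrt{dT/\ln T})$. Hence the price is $\sqrt d$, up to logarithmic factors.

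## 1 Introduction

Bandit algorithms are often developed in two stages. One first handles an oblivious adversary, who fixes all costs in advance. One then modifies the algorithm to withstand an adaptive adversary, who reacts to earlier decisions. Auer et al. [2] did this for exponential weights, and Kujala and Elomaa [1] for following the perturbed leader (FPL). In both cases a confidence term is added to the estimates, and only logarithmic factors are lost.

Kujala and Elomaa close by suggesting that their modification could also be applied to a geometric bandit FPL with oblivious regret $O(\sqrt T)$, should one be found. Behind this lies a question that does not depend on the algorithm. If a geometric bandit problem is easy against an oblivious adversary, how hard can it be against an adaptive one?

In this paper we show that it can be impossible to learn at all. We construct a problem in which logarithmic regret turns into linear regret (see Table 1). We then find the dependence on the dimension: an $O(\sqrt T)$ guarantee can always be transferred at the price of a factor $\sqrt d$, and no method does better in general. Both statements hold up to logarithmic factors.

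**Table 1.** Minimax regret in the four variations of the problem of Theorem 2.

| | Oblivious adversary | Adaptive adversary |
|---|---|---|
| Full information | $O(\ln T)$ | $O(\ln T)$ |
| Bandit setting | $O(\ln T)$ | $\Omega(T)$ |

Our main contribution is the separation. The matching upper bound adapts the method of Foster et al. [3]. We use the geometric model as stated in [1, 4], where the cost set is part of the problem and the cost paid is observed exactly. The construction relies on both features.

Section 2 defines the model, and Section 3 reviews related work. Section 4 presents the construction and states the theorems. We prove the separations in Section 5 and conclude in Section 6. The general upper bound is proved in Appendix A.

## 2 Geometric Bandit Model

A *problem* consists of a decision set $S_D$ and a cost set $S_C$, in $\mathbb R^d$ or in a Hilbert space, with $|c\cdot x|\le1$ for all $x\in S_D$ and $c\in S_C$. It is *finite* if both sets are finite.

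On turn $t$ the gambler chooses $x_t\in S_D$ and, simultaneously, the adversary chooses $c_t\in S_C$. The gambler pays and observes $c_t\cdot x_t$. Both players may randomize. The expected regret after $T$ turns is

$$\mathbf E\left(\sum_{t=1}^T c_t\cdot x_t-\inf_{x\in S_D}\sum_{t=1}^T c_t\cdot x\right).$$

An *oblivious* adversary chooses $c_1,\dots,c_T$ before the game. An *adaptive* adversary may let $c_t$ depend on $x_1,\dots,x_{t-1}$. We write $R_{\rm obl}(T)$ and $R_{\rm ad}(T)$ for the two minimax expected regrets. With full information, that is, when the gambler sees all of $c_t$, the two adversaries are equally strong [5].

## 3 Oblivious and Adaptive Adversaries in Earlier Work

Dani, Hayes, and Kakade [6] obtained regret of order $\sqrt T$ for geometric bandits, and Bartlett et al. [7] extended this to an adaptive adversary. The hardest $d$-dimensional problems have regret $d\sqrt T$, up to logarithmic factors, against either adversary [6, 8, 9]. Wei [10] recently gave an FPL algorithm with regret $\tilde O(d^{5/4}\sqrt T)$ against every fixed decision. These results do not compare the two adversaries on a given problem.

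For $k$ levers such a comparison is known. The oblivious regret is $O(\sqrt{kT})$ [11], while Bacchiocchi, Cesari, and Colomboni [12] show that an adaptive adversary forces a further factor $\sqrt{\ln k}$.

Larger gaps are known in other models. Jin [13] finds a factor $d^{1/4}$ in stochastic linear bandits when the adversary chooses the available decisions. Filmus et al. [14] find a factor close to the number of labels in bandit classification. Qian and Wei [15] separate the adversaries when static and dynamic regret must be small simultaneously.

Closest to our upper bound is the work of Foster et al. [3], which builds on exploration by optimization [16]. They bound the adaptive regret using the logarithm of the number of decisions and a coefficient that also gives lower bounds for stochastic costs. Our construction shows that this logarithm must be paid even when it is as large as the dimension and the oblivious regret does not depend on it.

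### 3.1 Borrowed Tools

Several ingredients of the construction are known.

- Exact rewards can carry side information, a familiar device in noiseless bandits [17].
- We conceal the unread information as in the reduction of 1-out-of-$N$ to 1-out-of-2 oblivious transfer [18].
- Our adversary spoils the second of two correlated queries, much as in property testing with online erasures [19].
- Our gambler uses a variant of the majority vote of Boyer and Moore [20].

## 4 The Vault Game

We first describe a game with an explicit side signal, given in Table 2. On each turn the adversary holds a secret, and the gambler profits only by betting on that secret. The secret lies in a vault with many locks, each with a short password determined by the secret. The gambler may ask for the password of any lock, and the adversary may jam half of the locks.

Against an oblivious adversary the gambler asks for the password of a random lock and uses it on the next turn. This works with probability at least $1/2$ unless the secret has changed. If the secret changes often, no fixed bet is profitable either.

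An adaptive adversary keeps one secret and jams the locks whose passwords have become predictable. The gambler must then learn the secret a few bits at a time.

**Table 2.** The vault game with integer parameters $m\ge2$ and $r\ge1$.

> **Setup.**
>
> - Let $T=mr^2$, and let $q$ be the power of two with $2^{16}T^3\le q<2^{17}T^3$.
> - A *secret* is a polynomial over $\mathbb F_q$ of degree less than $40m$. There are $N=q^{40m}$ secrets.
> - Let $n=\lfloor64\ln N\rfloor+1$. Fix vectors $v_s\in\{\pm1/\sqrt n\}^n$ with $|v_s\cdot v_{s'}|\le1/4$ for distinct secrets $s,s'$.
> - Put $\lambda=1/(128nT^2r)$ and
> $$g(a,s)=v_a\cdot v_s-\tfrac78,\qquad \ell(a,w;s)=\tfrac12w^2-w\,g(a,s).$$
>
> **On each turn:**
>
> 1. The adversary chooses a secret $s$, a *jammed set* $J\subset\mathbb F_q$ with $|J|\le q/2$, a *door* in $\{1,\dots,r^2\}$, and a *mask* $b\in\lambda\mathbb Z\cap[-\frac14,\frac14]$.
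> 2. The gambler simultaneously chooses a secret $a$ as a *guess*, a *stake* $w\in\{\frac1{8T},\frac2{8T},\dots,\frac18\}$, and a *probe*. A probe consists of a door, a *question* $i\in\mathbb F_q$, and a *key* $(j,\pi)\in\mathbb F_q^2$.
> 3. The gambler pays and observes the *main cost* $\ell(a,w;s)/r+b$.
> 4. The gambler receives a *signal*. It is blank if the doors differ. Otherwise the turn is *live*, and the signal contains $b$ and $s(i)$. If, in addition, $j\notin J$ and $\pi=s(j)$, then the vault *opens* and the signal also contains $s$.

The vectors $v_s$ exist because a random pair violates the condition with probability at most $2e^{-n/32}$. The choice of $q$ ensures $n+1\le q$. We will repeatedly use

$$g(s,s)=\tfrac18,\qquad -\tfrac98\le g(a,s)\le-\tfrac58\ \ (a\ne s),\qquad -\tfrac1{128}\le\ell\le\tfrac14. \tag{1}$$

Every main cost is a multiple of $\lambda$. The doors and masks serve only to slow the game down by the factor $r^2$, so one may take $r=1$ on a first reading.

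The gambler's algorithm is given in Table 3. On a live turn it can compute $g(a,s)$, because it sees the mask and its stake is positive.

**Table 3.** The algorithm VOTE.

> Maintain a candidate $a$, initially arbitrary, and a score $V$, initially $0$. On every turn choose the door uniformly at random. After $t-1$ live turns, repeat the following move until the next live turn.
>
> 1. Guess $a$, and use an admissible stake within $1/(8t)$ of $V/t$.
> 2. Ask the question $i_t$, drawn uniformly and independently for each $t$.
> 3. As the key, use $i_{t-1}$ and the answer received to it. For $t=1$ use any key.
>
> On that live turn, with secret $s$, compute $g=g(a,s)$. If $V=0$ and the vault opens and shows $s\ne a$, replace $a$ by $s$. In all cases replace $V$ by $\max(0,V+g)$.

We now state the results.

**Theorem 1.** *For all integers $m\ge2$ and $r\ge1$, with $T=mr^2$, there is a finite problem of dimension $O(m\ln T)$ such that for every $t\le T$*

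$$R_{\rm obl}(t)\le3r\ln\left(1+\frac t{r^2}\right)\le3\sqrt t\qquad\text{and}\qquad R_{\rm ad}(t)\ge\frac t{200\,r}.$$

For $r=1$ the regrets are $O(\ln T)$ and $\Omega(T)$ in dimension $d=O(T\ln T)$. Their ratio is $\Omega(d/\ln^2d)$. In infinite dimension a single problem serves all horizons.

**Theorem 2.** *There is a problem with countable $S_D$ and $S_C$, both in the ball of radius $2$ in $\ell_2$, such that for every $T$*

$$R_{\rm obl}(T)\le2(1+\ln T)\qquad\text{and}\qquad R_{\rm ad}(T)\ge T/200.$$

The next theorem shows that the dimension in Theorem 1 is optimal up to logarithmic factors.

**Theorem 3.** *Let $B\ge1$ and $\frac12\le\alpha\le1$. If a finite problem in $\mathbb R^d$ has $R_{\rm obl}(t)\le Bt^\alpha$ for all $t\le T$, then*

$$R_{\rm ad}(T)=O\left(B\,d^{1-\alpha}\,T^\alpha\ln(3T)\right),$$

*where the hidden constant is absolute.*

**Corollary 1.** *Let $W(d,T)$ be the supremum of $R_{\rm ad}(T)$ over finite problems in $\mathbb R^d$ with $R_{\rm obl}(t)\le3\sqrt t$ for all $t\le T$. There are absolute constants $c,C>0$ such that, for $T\ge2$ and $C\ln T\le d\le T$,*

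$$c\sqrt{dT/\ln T}\le W(d,T)\le C\sqrt{dT}\,\ln T.$$

*Proof.* The upper bound is Theorem 3. For the lower bound apply Theorem 1 with a suitable $m=\Theta(d/\ln T)$ in $[2,T]$ and $r=\lceil\sqrt{T/m}\rceil$. Then $T\le mr^2\le4T$, the dimension is at most $d$, and $R_{\rm ad}(T)\ge\sqrt{mT}/400$. ∎

## 5 Proof for the Separations

The proof has four steps.

1. In Section 5.1 we turn the vault game into a geometric problem. The signal takes only $O(\ln T)$ coordinates.
2. In Section 5.2 we bound the regret of VOTE against an oblivious adversary.
3. In Section 5.3 we give an adaptive adversary that keeps the vault closed. This completes Theorem 1.
4. In Section 5.4 we combine games of all sizes to obtain Theorem 2.

### 5.1 Writing the Signal into the Cost

**Lemma 1.** *There is a finite problem of dimension $O(m\ln T)$ whose decisions are the gambler's moves in the vault game and whose cost vectors each represent a move of the adversary. It has the following properties.*

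1. *The number $c\cdot x$ is the main cost plus a remainder in $[0,\lambda)$. Together with $x$, it determines the main cost and the signal.*
2. *Each move of the adversary has a random representative for which the law of the remainder depends only on the probe and the signal.*

*Proof.* Label the $r^2q^3$ probes by the elements of a set $Z\subset\{0,1\}^k$, where $k=O(\ln T)$. Identify the possible signals with the residues modulo some $M$. A move of the adversary determines a signal $f(z)$ for every $z\in Z$.

A representative of the move is a choice, for each $z$, of *shares* $y_{z,1},\dots,y_{z,k}\in\{0,\dots,M-1\}$ whose sum is $f(z)$ modulo $M$. Consider integers with $k|Z|$ digits in base $M$, the positions being indexed by pairs $(z,l)$. For $l\le k$ and $\beta\in\{0,1\}$, let $Y_{l,\beta}$ have the digit $y_{z,l}$ in position $(z,l)$ for every $z$ with $z_l=\beta$. Its other digits are zero.

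Let $\chi_z\in\{0,1\}^{2k}$ indicate the pairs $(l,z_l)$. In dimension $n+3+2k$ define

$$x=\left(wv_a,\ w,\ w^2,\ 1,\ \chi_z\right),\qquad c=\left(-\frac{v_s}r,\ \frac7{8r},\ \frac1{2r},\ b,\ \lambda M^{-k|Z|}\,(Y_{l,\beta})_{l,\beta}\right).$$

Then $c\cdot x$ is the main cost plus $\lambda M^{-k|Z|}\sum_lY_{l,z_l}$. This sum has no carries, so the remainder lies in $[0,\lambda)$ and $|c\cdot x|\le1$. The main cost is a multiple of $\lambda$, so both parts can be recovered. The remainder displays all shares of $z$, and hence $f(z)$.

For the second claim draw the shares uniformly subject to their sums, independently for different probes. For $z'\ne z$ the remainder displays only the shares $y_{z',l}$ with $z'_l=z_l$. At least one share of $z'$ is missing, so the displayed ones are independent and uniform. ∎

By the first property, a gambler's strategy for the vault game can be used in the geometric problem. By the second, an adversary who draws fresh shares on every turn reveals nothing that the gambler could not simulate from the main cost and the signal. Thus the minimax regrets of the two games after $t$ turns differ by at most $\lambda t$, for either kind of adversary.

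### 5.2 Bound against an Oblivious Adversary

Suppose first that every turn is live. Fix the secrets $s_\tau$ and the jammed sets $J_\tau$, and let $V_t$ be the score after turn $t$. We show that the score keeps up with the total gain of every fixed guess.

**Lemma 2.** *For every secret $a^*$ we have $\mathbf E\,V_t\ge\sum_{\tau\le t}g(a^*,s_\tau)-\frac12$.*

*Proof.* Call a turn *off* if the candidate differs from $a^*$ at its start or at its end. On any other turn the change in the score is at least $g(a^*,s_\tau)$.

A maximal run of off turns begins either on turn $1$ or with a switch away from $a^*$. In both cases it begins with score $0$, so the net change in the score over the run is nonnegative.

Among the first $t$ turns, let $X$ count the off turns with $s_\tau=a^*$, and let $Y$ count the other off turns. By (1),

$$\sum_{\tau\le t}g(a^*,s_\tau)-V_t\le\frac{X-5Y}8. \tag{2}$$

A turn counted by $X$ starts with a candidate other than $a^*$, since otherwise no switch could occur on it. We divide these turns into three classes.

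*Class 1: the turn starts with $V>0$.* Such a turn decreases the integer $\lceil8V/5\rceil$ by at least one. This integer is zero at the start of each run of off turns. Within a run it increases only on turns counted by $Y$, and then by at most one. So the class has at most $Y$ turns.

*Class 2: the turn $\tau$ starts with $V=0$, and either $\tau\le2$ or one of $s_{\tau-1},s_{\tau-2}$ differs from $a^*$.* Let $\tau>2$. Turn $\tau-1$ is off because it ends with a candidate other than $a^*$. If $s_{\tau-1}=a^*$, it also starts with such a candidate, and so turn $\tau-2$ is off. Hence one of the two preceding turns is counted by $Y$. The class has at most $2Y+2$ turns.

*Class 3: the turn $\tau$ starts with $V=0$, and $s_{\tau-2}=s_{\tau-1}=s_\tau=a^*$.* The key is then $(i_{\tau-1},a^*(i_{\tau-1}))$. The candidate therefore switches to $a^*$ unless $i_{\tau-1}\in J_\tau$.

The candidate and score at the start of turn $\tau$ depend only on $i_1,\dots,i_{\tau-2}$, and $J_\tau$ was fixed in advance. So, given that the turn is in this class, the switch has probability at least $1/2$. There are at most $Y+1$ switches to $a^*$, because every switch away from $a^*$ is counted by $Y$. The expected size of the class is thus at most $2\,\mathbf EY+2$.

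Altogether $\mathbf EX\le5\,\mathbf EY+4$, and (2) gives the claim. ∎

**Lemma 3.** *If every turn is live, the expected regret of* VOTE *in the losses $\ell$ after $t\ge1$ turns is at most $1+\ln t$.*

*Proof.* Put $\Psi_0=0$ and $\Psi_\tau=V_\tau^2/(2\tau)$. On turn $\tau$ let $w=V_{\tau-1}/\tau$, and let $g$ be the gain of the candidate. Since $V_{\tau-1}\le(\tau-1)/8$, we have $w\in[0,\frac18]$, so the stake required in Table 3 exists. Moreover,

$$\Psi_\tau\le\frac{(V_{\tau-1}+g)^2}{2\tau}\le\Psi_{\tau-1}-\frac{w^2}2+wg+\frac{g^2}{2\tau}.$$

By (1), $g^2/2\le81/128$, and $\ell$ is $\frac54$-Lipschitz in the stake. Hence the loss on turn $\tau$, including the rounding of the stake, is at most $\Psi_{\tau-1}-\Psi_\tau+0.8/\tau$. The total loss is at most $-\Psi_t+0.8(1+\ln t)$.

For any fixed $(a^*,w^*)$ we have $-\Psi_t\le\frac12t(w^*)^2-w^*V_t$. By Lemma 2, the expectation of the right-hand side is at most $\sum_{\tau\le t}\ell(a^*,w^*;s_\tau)+\frac1{16}$. ∎

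Now let $r$ be arbitrary. Against a fixed sequence of moves, the turns are live independently with probability $1/r^2$. The guess and stake of a turn are determined before its door is drawn. Hence the expected regret in $\ell$ against a fixed $(a^*,w^*)$ is $r^2$ times the expected regret on the live turns.

Condition on the set of live turns, and let $L$ be its size. By Lemma 3, the expected regret on these turns is at most $2\ln(1+L)$, which also covers $L=0$. The masks cancel in the regret. Jensen's inequality and Lemma 1 give, for $t\le T$,

$$R_{\rm obl}(t)\le\frac1r\cdot r^2\cdot2\ln\left(1+\frac t{r^2}\right)+\lambda t\le3r\ln\left(1+\frac t{r^2}\right).$$

The last step uses $\lambda t\le\frac1{128}\min(1,t/r^2)$. Since $\ln(1+x)\le\sqrt x$, the bound is at most $3\sqrt t$.

### 5.3 Bound against an Adaptive Adversary

The adversary draws one secret $s$ uniformly and keeps it. It draws the doors uniformly and independently. It draws the masks independently from the discrete Gaussian law on $\lambda\mathbb Z$, with weights $e^{-b^2/(2\sigma^2)}$ and $\sigma^2=1/(32\ln q)$.

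This law satisfies $\mathbf P(|b|\ge x)\le2e^{-x^2/(2\sigma^2)}$ [21]. So a mask falls outside $[-\frac14,\frac14]$ with probability at most $2/q$. By symmetry, the Kullback–Leibler divergence of its shift by $x\in\lambda\mathbb Z$ from the law itself is $x^2/(2\sigma^2)$.

**The sealed game.** Consider the auxiliary game in which every mask is allowed and the vault never opens. Jammed sets play no role in it. Let $\mu_t$ be the posterior law of $s$ before turn $t$ in this game. It is a function of the gambler's past moves and observations, so the adversary can compute it.

**The jammed sets.** Put $\delta=1/(16T)$. Call a secret $s'$ *light* at time $t$ if $\mu_t(s')\le\delta^2/4$, and *heavy* otherwise. Define

$$\mu_t(j,\pi)=\mu_t\{s'\text{ light}:\ s'(j)=\pi\},\qquad J_t=\{j:\ \mu_t(j,\pi)>\delta\text{ for some }\pi\}.$$

Two distinct secrets agree at fewer than $40m$ points. Expanding the squares below, and separating equal from distinct pairs of secrets, we get

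$$|J_t|\,\delta^2\le\sum_{j,\pi}\mu_t(j,\pi)^2\le q\,\frac{\delta^2}4+40m\le q\,\frac{\delta^2}2.$$

Thus $|J_t|\le q/2$, and the adversary may use $J_t$ in the real game.

Run the real and the sealed game with the same randomness. They agree until a mask is out of range or the vault opens. From then on the real adversary keeps $s$ and otherwise makes arbitrary legal moves. We compute the following probabilities in the sealed game.

**The information gathered.** Condition on the past and on the gambler's current move. Whether the turn is live is independent of $s$.

On a live turn the observation is a function of the independent mask and of the pair $(s(i),v_a\cdot v_s)$. This pair has at most $q(n+1)\le q^2$ values, so it gives at most $2\ln q$ nats about $s$.

On any other turn the observation is the mask shifted by $\ell/r$. Its mutual information with $s$ is at most the largest divergence from the unshifted law. This is at most $(4r)^{-2}/(2\sigma^2)=(\ln q)/r^2$.

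By the chain rule, the mutual information $I$ between $s$ and the transcript of all $T$ turns satisfies

$$I\le T\cdot\frac{3\ln q}{r^2}=3m\ln q. \tag{3}$$

**The secret stays hidden.** Let $\mathcal L$ consist of the gambler's $T$ guesses and all secrets that are heavy at some time $t\le T$. It is a function of the transcript, and $|\mathcal L|\le T+4T/\delta^2\le q$.

Put $p=\mathbf P(s\in\mathcal L)$. The entropy of $s$ given the transcript is at most $\ln2+p\ln q+(1-p)\ln N$. Hence

$$p\le\frac{I+\ln2}{\ln(N/q)}\le\frac{3m+1}{40m-1}\le\frac18.$$

Given the past and the key $(j,\pi)$ of turn $t$, the secret has law $\mu_t$. By the definition of $J_t$, the probability that $s$ is light, $j\notin J_t$, and $s(j)=\pi$ is at most $\delta$.

Therefore, with probability at least

$$1-\frac18-T\delta-\frac{2T}q\ge\frac34,$$

the two games agree throughout and the gambler never guesses $s$.

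**The regret.** On this event every loss $\ell$ of the gambler is nonnegative. The fixed guess $s$ with stake $1/8$ has loss $-1/128$ on every turn, and by (1) no move ever does better. By Lemma 1, for $t\le T$,

$$R_{\rm ad}(t)\ge\frac34\cdot\frac t{128r}-\lambda t\ge\frac t{200r}.$$

This proves Theorem 1. ∎

### 5.4 One Problem for All Horizons

For every $m\ge2$ take the field, secrets, and probes of the game with parameters $m$ and $r=1$. We say that these have *size* $m$, and write $q_m$ for the order of the field.

In the combined game the adversary picks a secret of any size and jams at most half of its field. The gambler picks a guess of any size, a probe of any size, and a rational stake in $(0,\frac18]$. There are no masks. We take the vectors $v_s$ of all secrets to be orthonormal, so (1) still holds. The signal reports the size of $s$. If the probe has that size, the signal also contains the answer specified in Table 2.

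**The embedding.** Assign distinct codes to all possible signals. Each code is a positive rational multiple of $\sqrt2$, and a signal reporting size $m$ has a code below $q_m^{-2}$.

Introduce further orthonormal vectors: $e_0$, and one $e_z$ for each probe $z$. The decisions and cost vectors are

$$x=\left(wv_a,\ w,\ w^2,\ \xi(e_0+e_z)\right),\qquad c=\left(-v_s,\ \tfrac78,\ \tfrac12,\ \kappa_0e_0+\sum_z(\kappa_z-\kappa_0)e_z\right).$$

Here $\xi\in(0,1]$ is a rational number chosen by the gambler, $\kappa_z$ is the code of the signal sent to probe $z$, and $\kappa_0$ is the code of the signal that reports only the size of $s$.

If $s$ has size $m$, the last sum has at most $q_m^3$ nonzero terms. Both vectors therefore have norm less than $2$. Their inner product is $\ell(a,w;s)+\xi\kappa_z$, which lies in $[-1,1]$. Since $\ell$ is rational and $\sqrt2$ is not, the gambler can recover both $\ell$ and the signal.

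**An oblivious adversary.** Run VOTE with $\xi=1/t$, always using a probe of the size reported on the preceding turn. Use an arbitrary probe on the first turn, and an arbitrary key when no answer is available.

If three consecutive turns have the same secret, the probes on the last two have its size. This is all that Class 3 in Lemma 2 requires, so Lemmas 2 and 3 apply. The codes are positive and add at most $\sum_{t\le T}1/t$ to the gambler's cost. Hence $R_{\rm obl}(T)\le2(1+\ln T)$.

**An adaptive adversary.** Use the strategy of Section 5.3 with size $m=\max(T,2)$ and without masks. A turn of the sealed game reveals only $s(i)$ and whether $a=s$, so (3) still holds. With probability at least $3/4$ the gambler never guesses $s$. The comparator can take $\xi$ arbitrarily small, so $R_{\rm ad}(T)\ge\frac34\cdot\frac T{128}\ge T/200$. This proves Theorem 2. ∎

## 6 Conclusion and Discussion

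A geometric bandit problem can have logarithmic regret against an oblivious adversary and yet admit no sublinear regret against an adaptive one. For finite problems in dimension $d$, the worst-case price of transferring an $O(\sqrt T)$ guarantee is $\sqrt d$, up to logarithmic factors.

The obstacle differs from the one that confidence terms remove. Those terms guard against a comparator that is chosen in hindsight and whose cost was estimated badly. In our lower bounds the comparator is fixed before the game starts. In Theorem 1 the adversary reacts to the gambler only through remainders smaller than $1/T^2$.

Our cost sets are nonconvex, and they store information in the low-order digits of the cost. In Theorem 1 the number of digits is polynomial in $T$. The lower bounds therefore do not determine the price for noisy feedback or for convex cost sets. The algorithm behind Theorem 3 is not claimed to be efficient.

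It would also be interesting to know whether $R_{\rm ad}(T)/R_{\rm obl}(T)$ can exceed $d$ by more than logarithmic factors when the oblivious regret grows more slowly than $\sqrt T$.

## A Bound on the Adaptive Regret

Here we prove Theorem 3. The plan and the square-root multipliers come from Foster et al. [3]. We give a full proof because we need a bound in terms of the dimension, and the gambler must be able to play decisions outside the net of comparators.

The set $S_D$ lies in the unit ball of the seminorm $\|x\|=\max_{c\in S_C}|c\cdot x|$. By the volume bound it has a $(1/T)$-net $U\subset S_D$ with $|U|\le(3T)^d$. Competing only with $U$ changes the regret by at most $1$.

If $T<d$, the trivial bound $2T$ suffices. Otherwise let $\theta=2^k$ be the largest power of two not exceeding $T/d$, and put

$$\gamma=(k+12)B\theta^{\alpha-1},\qquad K=88000\,B\theta^\alpha.$$

Let $\nu$ be a law of full support on $U\times S_C$. Write $P_u$ for the conditional law of $c$ given $u$, and $P$ for its marginal law. Let $P_u^x$ and $P^x$ be the corresponding laws of $c\cdot x$, with means $f_u(x)$ and $f(x)$. Define

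$$h_u(x)=1-\sum_y\sqrt{P_u^x(y)P^x(y)},\qquad h(x)=\sum_u\nu(u)h_u(x).$$

We extend these functions to distributions on $S_D$ by averaging.

**Lemma 4.** *There is a distribution $p$ on $S_D$ with $f(p)-\sum_u\nu(u)f_u(u)\le\gamma+Kh(p)$.*

*Proof.* For $t\in\{1,2,4,\dots,\theta\}$, take an algorithm with oblivious regret at most $Bt^\alpha$ at horizon $t$. Let $p_t$ be the average law of its decisions when the cost vectors are drawn independently from $P$. Such an adversary is oblivious, so $f(p_t)-\min f\le Bt^{\alpha-1}$.

Put $\Delta_u=\min f-f_u(u)$. We claim that

$$t\,h_u(p_t)\le10^{-3}\quad\Longrightarrow\quad\Delta_u\le11Bt^{\alpha-1}. \tag{4}$$

Write $\kappa=t\,h_u(p_t)$ and run the algorithm under $P$. Let $y_\tau$ be the observed cost, and put

$$\xi_\tau=\sqrt{P_u^{x_\tau}(y_\tau)/P^{x_\tau}(y_\tau)}-1.$$

Given the past and $x_\tau$, this variable has mean $-h_u(x_\tau)$ and second moment $2h_u(x_\tau)$. Hence $\mathbf E\sum\xi_\tau^2=2\kappa$ and $\mathbf E|\sum\xi_\tau|\le\kappa+\sqrt{2\kappa}$.

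By Markov's inequality, $\sum\xi_\tau^2$ and $|\sum\xi_\tau|$ are both at most $1/4$ with probability at least $0.8$. We have $\ln(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-\frac12$. On this event the likelihood ratio $\prod(1+\xi_\tau)^2$ of the transcript is therefore at least $1/e$.

The event $\sum_\tau(f_u(x_\tau)-\min f_u)>10Bt^\alpha$ has probability at most $0.1$ under $P_u$. So it has probability at most $0.1e+0.2<0.5$ under $P$. The event $\sum_\tau h_u(x_\tau)>0.01$ has probability at most $0.1$ under $P$. Some sequence of decisions thus avoids both events.

Costs lie in $[-1,1]$, so $|f(x)-f_u(x)|\le2\sqrt{2h_u(x)}$. For that sequence, the Cauchy–Schwarz inequality gives

$$t\min f\le\sum_\tau f(x_\tau)\le\sum_\tau f_u(x_\tau)+\sqrt t\le tf_u(u)+11Bt^\alpha.$$

This proves (4).

Let $p$ be the mixture of the $p_t$ with weights proportional to $(t/\theta)^\alpha$. The normalizing sum lies in $[1,4]$. Since $\alpha\ge\frac12$, we get

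$$f(p)-\min f\le(k+1)B\theta^{\alpha-1}.$$

Suppose $\Delta_u>11B\theta^{\alpha-1}$, and take the smallest of our horizons $t$ with $\Delta_u>11Bt^{\alpha-1}$. We have $t>1$ because $\Delta_u\le2$, so minimality gives $\Delta_u\le22Bt^{\alpha-1}$. By (4), $h_u(p)\ge(t/\theta)^\alpha/(4000t)$, and hence $\Delta_u\le Kh_u(p)$.

In all cases, then, $\Delta_u\le11B\theta^{\alpha-1}+Kh_u(p)$. Averaging over $u$ proves the lemma. ∎

Put $\eta=1/(2K)$. A *play* is a decision $x$ together with positive multipliers $\varphi(u,y)$, one for each $u\in U$ and each possible cost $y$ of $x$. For a probability vector $\omega$ on $U$ and a play, define

$$F(u,c)=\eta\,c\cdot(x-u)+\frac{\sum_{u'}\omega(u')\varphi(u',c\cdot x)}{\varphi(u,c\cdot x)}-1.$$

**Lemma 5.** *For every $\omega$ there is a finitely supported distribution over plays with $\mathbf EF(u,c)\le2\eta\gamma$ for all $(u,c)\in U\times S_C$.*

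*Proof.* Fix $\nu$ of full support. Draw $x$ from the distribution $p$ of Lemma 4, and take $\varphi(u,y)=\sqrt{P_u^x(y)/P^x(y)}$. Given $x$, the $\nu$-average of the fraction in $F$ is

$$\mathbf E_{y\sim P^x}\left[\left(\sum_u\nu(u)\varphi(u,y)\right)\left(\sum_{u'}\omega(u')\varphi(u',y)\right)\right].$$

The first factor has mean $1-h(x)$ and, by Jensen's inequality, lies in $[0,1]$. The second has second moment at most $1$. By Cauchy–Schwarz the expectation is at most $\sqrt{1-h(x)}\le1-h(x)/2$. Lemma 4 now shows that the $\nu$-average of $\mathbf EF$ is at most $\eta\gamma$.

Suppose the lemma fails. Then the convex hull of the vectors $F$ misses the orthant in which all coordinates are at most $2\eta\gamma$. A separating hyperplane gives a law $\nu$ under which every $F$ has average at least $2\eta\gamma$. All coordinates of $F$ are at least $-2\eta-1$. Mixing $\nu$ with a little of the uniform law therefore keeps every average above $\frac32\eta\gamma$. This contradicts the preceding paragraph. ∎

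*Proof (of Theorem 3).* Start with the uniform vector $\omega_1$. On turn $t$ draw a play $(x_t,\varphi_t)$ as in Lemma 5 for $\omega_t$, and set $\omega_{t+1}(u)\propto\omega_t(u)\varphi_t(u,c_t\cdot x_t)$.

Let $\mathbf E_t$ condition on the past and on $c_t$, and put $\rho_t(u)=\mathbf E_t(c_t\cdot x_t)-c_t\cdot u$. Lemma 5 says that

$$\mathbf E_t\frac{\omega_t(u)}{\omega_{t+1}(u)}\le1+\eta(2\gamma-\rho_t(u))\le e^{\eta(2\gamma-\rho_t(u))}.$$

Hence, for every $u$,

$$\frac{\omega_1(u)}{\omega_{t+1}(u)}\exp\left(\eta\sum_{\tau\le t}(\rho_\tau(u)-2\gamma)\right)$$

is a supermartingale starting at $1$. Its first factor is at least $1/|U|$. Summing over $u$ gives

$$\mathbf E\exp\left(\eta\max_u\sum_{t\le T}\rho_t(u)\right)\le|U|^2e^{2\eta\gamma T}.$$

By Jensen's inequality and $T/(2d)<\theta\le T/d$,

$$R_{\rm ad}(T)\le1+2\gamma T+4Kd\ln(3T)=O\left(B\,d^{1-\alpha}T^\alpha\ln(3T)\right).\qquad∎$$
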